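# Inverting randomly perturbed Viterbi training for Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

*Viterbi training* (VT) is a cheap substitute for the EM algorithm in hidden Markov models, but it is inconsistent and depends on its initial value. The adjusted Viterbi training of Lember and Koloydenko makes the true parameter an asymptotic fixed point. We ask whether the true parameter can be recovered when training starts elsewhere. Consider any model with an irreducible aperiodic chain on $K$ states and distinct Gaussian emissions in $\mathbb R^D$, $D\ge2$, whose $d$-dimensional parameter lies in a known compact set. Run VT from an arbitrary initial value, keeping the iterates in a compact set of models with positive transitions and a pooled covariance matrix, and add an arbitrarily small random perturbation before each alignment. We prove that the transition counts of the first $d+1$ alignments can be inverted to give a $\sqrt n$-consistent estimator of all the parameters. No separation or rank condition is needed. If $K\le D+1$, then the statistics of two iterations suffice for almost every model. For fixed $K\le D+1$, either inversion takes a number of arithmetic operations that is polylogarithmic in the sample size $n$.

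## 1. Introduction

A hidden Markov model (HMM) consists of a Markov chain $Y$ on $\{1,\dots,K\}$, called the *regime*, and of observations $X_t$ that are conditionally independent given $Y$, with a law depending only on $Y_t$. We consider estimation of the parameter $\psi$, made up of the transition matrix and the emission laws, from $X_{1:n}=(X_1,\dots,X_n)$. Maximum likelihood estimates are usually sought by the Baum–Welch (EM) algorithm. In speech recognition and bioinformatics, this is often replaced by *Viterbi training*.

### 1.1. VT estimation and the fixed point property

An iteration of VT computes the most likely state sequence under the current parameters, called the *Viterbi alignment*. It then re-estimates the parameters as though this sequence had been observed. The result is biased even when the current parameters are the true ones.

Lember and Koloydenko [12] asked whether an analytic adjustment could give more consistent estimates while keeping the computational advantages of VT. They proved that, under mild conditions, the statistics of the alignment computed with the true parameter $\psi^*$ converge. Their *adjusted Viterbi training* (VA) subtracts the resulting asymptotic bias, evaluated at the current iterate. This makes $\psi^*$ an asymptotic fixed point.

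Two difficulties remain. First, the fixed point property concerns an algorithm that has already reached $\psi^*$. Alignments computed from a poor initial value may have little to do with the regime, and it is not clear that they retain enough information for any adjustment to succeed. Second, outside the mixture case the limits have no known general closed form. They can be simulated [10], but Monte Carlo accuracy $n^{-1/2}$ requires artificial samples as long as the real one.

### 1.2. The inverted Viterbi training and contribution of this work

We resolve both difficulties for Gaussian emissions, subject to the conditions below. Let $\eta$ denote the parameter used for the alignment, which we call the *decoder*. When the data follow $\psi$, the transition frequencies and the first two class moments of the alignment converge to a limit $T(\eta,\psi)$. VA uses only the diagonal values $T(\psi,\psi)$. Instead, we keep the statistics of several iterations and look for the $\psi$ that explains all of them.

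The true model may have any irreducible aperiodic transition matrix and any distinct Gaussian emissions in $\mathbb R^D$, $D\ge2$. Let $d$ be the number of its parameters. The decoders have positive transitions and a common covariance matrix. For decoders with $K$ states, the results are as follows.

1. **Identification** (Theorem 4.1). Every model is determined by the limiting transition frequencies of almost every choice of $d+1$ decoders. If $K\le D+1$, almost every model is determined by the limits $T$ of almost every pair of decoders.
2. **Estimation from any initial value** (Theorem 4.2). Suppose that $\psi^*$ lies in a known compact set. The decoders may be successive iterates of VT on the same data, provided that they are kept in a compact set and randomly perturbed. Inversion then gives a $\sqrt n$-consistent estimator after $d+1$ or two iterations, respectively. It does not matter where VT itself is heading.
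3. **Computation** (Theorem 5.1). If $K\le D+1$, an estimator with the same rate is obtained from the statistics in $(\log n)^{O(1)}$ operations, without simulation. Here $K$ and $D$ are fixed.

The main idea is that an affine change of the decoder is equivalent to an affine change of the data. Barriers make the limits analytic in the law of the data, and hence analytic along each affine orbit of decoders. At the far end of an orbit, the Viterbi algorithm degenerates into a rule that classifies each observation separately, and the limits of such rules are explicit. Analytic continuation carries this information back to every neighborhood in the orbit.

### 1.3. Previous related work

Infinite Viterbi alignments were constructed in [6, 12, 13] and, for pairwise Markov models, studied in [14]. Our barriers are a simple case of those in [12]. Limits with two arguments already appear in [11]. That paper also proposes a partial inversion for mixtures, called VA2, and tests it by simulation. An exactly solvable instance of VT is analyzed in [1]. We know of no earlier theorem recovering a general Gaussian HMM from the output of VT with an arbitrary initial value.

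Consistent estimators are of course available by other means, such as global maximization of the likelihood [4] or, under rank conditions, moment methods [3]. The guarantees for Baum–Welch in [21] are local, and EM can be trapped even for equally weighted Gaussian mixtures [9].

Our estimator is an instance of indirect inference [8], where injectivity of the limiting map is normally assumed. The principle that $2d+1$ generic analytic measurements identify $d$ parameters is due to Sontag [17]; see also the finite witness theorem of [2]. Shalizi [16] and Wieck-Sosa and Shalizi [20] develop it for estimation with random Fourier features. Our Lemma 4.3 is a version of this principle. What has to be proved here is that the statistics of Viterbi alignments have the required analyticity, separate all the models, and can be computed quickly. These statistics are discontinuous functions of the whole sample.

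### 1.4. Organization of the rest of the paper

Section 2 defines the model and the estimator. Section 3 constructs the limits and studies them along affine orbits. Identification and consistency are proved in Section 4, and Section 5 treats computation.

## 2. The inverted Viterbi training

### 2.1. The model

Let $K\ge2$ and $D\ge2$. The regime $(Y_t)_{t\in\mathbb Z}$ is stationary, with an irreducible aperiodic transition matrix $\mathbb P=(p_{kl})$ and stationary law $\pi$. Put $\gamma_{kl}=\pi_kp_{kl}$. State $k$ emits according to $N(\mu_k,\Sigma_k)$, with $\Sigma_k$ positive definite and density $f_k$.

The set $\Psi^+$ of all such $\psi=(\mathbb P,(\mu_k,\Sigma_k)_k)$ is convex. It has non-empty interior in an affine space of dimension
$$d=K(K-1)+KD(D+3)/2,$$
which we identify with $\mathbb R^d$. Our parameter set $\Psi\subset\Psi^+$ consists of the models whose emission laws are pairwise distinct.

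We write $\psi\sim\psi'$ if the two differ by a relabeling of the states. The distance from $\psi$ to the nearest relabeling of $\psi'$ is denoted by $\operatorname{dist}(\psi,\psi')$.

The matrix $\mathbb P$ may be singular and may contain zeros. In particular, HMMs whose emissions are Gaussian mixtures with distinct components are covered, by making each component a state.

### 2.2. Viterbi alignment and training

A *decoder* is a parameter $\eta=(\mathbb P^0,\nu_1,\dots,\nu_L,\Lambda)$ of an HMM with a strictly positive $L\times L$ transition matrix and emissions $N(\nu_l,\Lambda)$. Its initial law is the stationary one. The decoders form an open convex subset $\mathcal H$ of an affine space. "Almost every" refers to Lebesgue measure on $\mathcal H$ or on $\Psi$.

Throughout, we assume that
$$L\ge3\qquad\text{or}\qquad L=K=2.$$
Thus ordinary VT, which has $L=K$, is always allowed.

Put $a_{ij}=\log p^0_{ij}$. Up to a term that does not depend on $l$, the log-density of state $l$ is the *score*
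$$s_l(x)=b_l\cdot x+c_l,\qquad b_l=\Lambda^{-1}\nu_l,\quad c_l=-\tfrac12\nu_l\cdot b_l .$$
The Viterbi alignment $v_{1:n}$ maximizes
$$\log\pi^0_{v_1}+\sum_{t<n}a_{v_tv_{t+1}}+\sum_{t\le n}s_{v_t}(X_t).$$
If the means $\nu_l$ are distinct, the values of two different paths differ by a non-constant affine function of the data. Ties then have probability zero.

Let $\chi(x,i,j)$ be the vector with entries
$$I\{i=i',j=j'\},\qquad xI\{i=i'\},\qquad xx^\top I\{i=i'\},\qquad 1\le i',j'\le L,$$
and put
$$\hat T^n(\eta)=\frac1{n-1}\sum_{t<n}\chi(X_t,v_t,v_{t+1}).$$
Its first block $\hat w^n(\eta)=(\hat w^n_{ij}(\eta))$ consists of the transition frequencies of the alignment. Apart from the contribution of the last observation, $\hat T^n(\eta)$ contains everything that the re-estimation step of VT uses. Lemma 3.1 will provide the limits $T(\eta,\psi)$ and $w(\eta,\psi)$.

**Definition 2.1.** *Random decoders $\eta_1,\dots,\eta_N$, which may depend on $n$ and on the data, are* diffuse *if there are a compact set $\mathcal C\subset\mathcal H$ and a constant $\kappa$, both independent of $n$, with the following property. Given $X_{1:n}$ and $\eta_1,\dots,\eta_{r-1}$, the law of $\eta_r$ is supported by $\mathcal C$ and has a density bounded by $\kappa$.*

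**Example 1 (Perturbed VT).** Fix a compact convex set $\mathcal C_0\subset\mathcal H$, and any $\varepsilon>0$ so small that the closed $\varepsilon$-neighborhood of $\mathcal C_0$ lies in $\mathcal H$. Start from any value, possibly chosen by looking at the data. For $r=1,\dots,N$:

1. project the current value onto $\mathcal C_0$ and add an independent vector, uniform on the ball of radius $\varepsilon$, to obtain $\eta_r$;
2. align the data using $\eta_r$ and store $\hat T^n(\eta_r)$;
3. take as the new current value the usual VT update, with pooled covariance.

These decoders are diffuse. They remain so if step 3 is replaced by any other update, or by a random restart.

### 2.3. The estimator

Let $\Theta\subset\Psi$ be a known compact set containing $\psi^*$. By enlarging it, we may assume that $\Theta$ is a finite union of convex polytopes and is closed under relabeling.

Given $\eta_1,\dots,\eta_N$, put either
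$$\hat F^n=(\hat w^n(\eta_r))_{r\le N},\qquad F(\psi)=(w(\eta_r,\psi))_{r\le N},\tag{2.1}$$
or
$$\hat F^n=(\hat T^n(\eta_r))_{r\le N},\qquad F(\psi)=(T(\eta_r,\psi))_{r\le N}.\tag{2.2}$$
The *inverted VT estimator* is any measurable choice of
$$\hat\psi_n\in\arg\min_{\psi\in\Theta}|\hat F^n-F(\psi)|.\tag{2.3}$$
The observations are not consulted again in this step.

## 3. Infinite Viterbi alignment under an arbitrary decoder

In this section, all decoders have distinct means.

### 3.1. Barriers

Let $\omega=\max a_{ij}-\min a_{ij}$ and
$$A_l(\eta)=\{x:\ s_l(x)-s_k(x)>2\omega\ \text{ for all }k\ne l\}.$$
These sets are open. At least one is non-empty, as is seen by moving far in a direction along which the $b_l$ have distinct projections.

Changing the state of a path at one time affects at most two transitions. Hence, if $X_t\in A_l(\eta)$ and $1<t\le n$, every Viterbi alignment has $v_t=l$. In the terminology of [12], the points of $A_l(\eta)$ are barriers of length one.

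Fix a closed ball $A\subset A_l(\eta)$ for some $l$. The probability that $r$ given consecutive observations all miss $A$ is at most $\rho^r$, where
$$\rho=\max_k\int_{A^c}f_k<1.$$
Between successive visits of $X$ to $A$, take the best path that begins and ends in $l$. Joining these pieces gives the *alignment process* $(V_t)_{t\in\mathbb Z}$. On any fixed interval it agrees with the optimal paths of all sufficiently large windows, so it does not depend on the choice of $A$. Define
$$T(\eta,\psi)=E_\psi\,\chi(X_0,V_0,V_1),$$
and let $w(\eta,\psi)$ be its first block. As a limit of expectations over finite windows, $T$ is Borel measurable in $(\eta,\psi)$.

**Lemma 3.1.** *Let the data follow $\psi\in\Psi^+$. Then $\hat T^n(\eta)\to T(\eta,\psi)$ almost surely. For any finite set of decoders, the vectors $\sqrt n\,(\hat T^n(\eta)-T(\eta,\psi))$ converge jointly to a centered, possibly degenerate, normal law.*

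**Proof.** The finite alignment agrees with $V$ between the first and last visits to $A$ in $\{2,\dots,n\}$. The two remaining stretches have lengths with geometric tails. Their contribution to the sum is therefore bounded in $L^2$, uniformly in $n$. It is thus $O_P(1)$ and, by the Borel–Cantelli lemma, $o(n)$ almost surely. So it suffices to treat $\xi_t=\chi(X_t,V_t,V_{t+1})$. The ergodic theorem gives the first claim.

For the second, we use [5], Theorem 21.1. It gives the central limit theorem for a square-integrable function of a stationary uniformly mixing sequence under two conditions. The square roots of the mixing coefficients must be summable, and so must the $L^2$ errors of approximation by functions of the coordinates in $[-r,r]$.

The process $(Y,X)$ is uniformly mixing at a geometric rate. Moreover, $\xi_0$ is determined by $X_{-r:r}$ if $A$ is visited in both $[-r,-1]$ and $[1,r]$. By the Cauchy–Schwarz inequality, the approximation errors decay geometrically. Apply the theorem to linear combinations of the coordinates. $\square$

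### 3.2. Analytic dependence on the law of the data

**Lemma 3.2.** *Let $A\subset\mathbb R^D$ be a closed ball and let $\psi_0\in\Psi^+$. There are a ball $\mathcal U\subset\mathbb C^d$ centered at $\psi_0$ and a constant $C$ with the following property. For every decoder with $A\subset A_l(\eta)$ for some $l$, the function $T(\eta,\cdot)$ extends holomorphically to $\mathcal U$ and is bounded there by $C$.*

**Proof.** Decompose according to the last visit to $A$ at or before time $0$ and the first visit after time $0$. By stationarity,
$$T(\eta,\psi)=\sum_{r\ge1}\int_{A\times(A^c)^{r-1}\times A}\ \sum_{t=0}^{r-1}\chi(x_t,v_t,v_{t+1})\;p_\psi(x_{0:r})\,dx_{0:r}.\tag{3.1}$$
Here $v_{0:r}$ is the best path from $l$ to $l$, which does not depend on $\psi$, and
$$p_\psi(x_{0:r})=\sum_{y_{0:r}}\pi_{y_0}\prod_{t=0}^{r-1}p_{y_ty_{t+1}}\prod_{t=0}^rf_{y_t}(x_t).$$

Near $\psi_0$, the vector $\pi$ is a rational function of $\mathbb P$ without poles. Each $f_k(x)$ is holomorphic in $(\mu_k,\Sigma_k)$, and its modulus is dominated by a fixed Gaussian function. We can therefore choose $\mathcal U$, and constants $\rho_1<1<\rho_2$ with $\rho_1\rho_2<1$, such that on $\mathcal U$
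$$\max_k\int_{A^c}|f_k|\le\rho_1,\qquad\max_k\sum_j|p_{kj}|\le\rho_2 .$$

Now use $|\chi(x,i,j)|\le C'(1+|x|^2)$. For each $t$, the integrals over $x_0$, $x_t$ and $x_r$ are bounded by constants, and every other integral is bounded by $\rho_1$. The $r$th term of (3.1) is thus holomorphic and bounded by $C''r(\rho_1\rho_2)^r$. None of these bounds involves $\eta$. $\square$

In particular, (3.1) defines a real analytic function on an open neighborhood of $\Psi^+$ in $\mathbb R^d$. Derivatives at boundary points of $\Psi^+$ refer to this extension. They do not depend on $A$, because the interior of $\Psi^+$ is dense in $\Psi^+$.

### 3.3. Affine orbits of decoders

Let $\mathcal G$ be the connected group of maps $g(x)=Bx+c$ of $\mathbb R^D$ with $\det B>0$. Let $\eta\circ g$ be the decoder with the same transitions as $\eta$, means $g^{-1}(\nu_l)$ and covariance $B^{-1}\Lambda B^{-\top}$. Up to a common term, its scores are $s_l(g(x))$. Aligning $X$ with $\eta\circ g$ is therefore the same as aligning $(g(X_t))_t$ with $\eta$.

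The latter process is a Gaussian HMM, whose parameter we denote by $g\psi$. Hence
$$w(\eta\circ g,\psi)=w(\eta,g\psi).$$
Likewise, $T(\eta\circ g,\psi)$ is a linear function of $T(\eta,g\psi)$, with coefficients analytic in $g$. By Lemma 3.2,
$$(g,\psi)\mapsto T(\eta\circ g,\psi)\quad\text{is real analytic near }\mathcal G\times\Psi^+.\tag{3.2}$$

**Definition 3.1.** *A* slab rule *$\sigma$ consists of a vector $u\ne0$, a partition of $\mathbb R$ into finitely many intervals, and distinct labels in $\{1,\dots,L\}$ for these intervals. It gives $x$ the label $\sigma(x)$ of the interval containing $u\cdot x$. The rule is* reachable *from $\eta$ if there are $e_0,e_1\in\mathbb R^D$ such that, off the boundaries of the slabs, $\sigma(x)$ is the unique maximizer of*
$$l\mapsto b_l\cdot\big(e_0+(u\cdot x)e_1\big).$$

Put $T^\sigma(\psi)=E_\psi\,\chi(X_0,\sigma(X_0),\sigma(X_1))$.

**Lemma 3.3.** *If $\sigma$ is reachable from $\eta$, there are $g_m\in\mathcal G$ such that, for every $\psi\in\Psi^+$,*
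$$T(\eta\circ g_m,\psi)\to T^\sigma(\psi),\qquad \partial_\psi T(\eta\circ g_m,\psi)\to\partial_\psi T^\sigma(\psi).$$

**Proof.** The map $g_\infty(x)=e_0+(u\cdot x)e_1$ has a singular linear part, because $D\ge2$. It is therefore a limit of maps $\tilde g_m\in\mathcal G$. Put $g_m=m\tilde g_m$. Then
$$s_l(g_m(x))/m\to b_l\cdot g_\infty(x)$$
locally uniformly, while $\omega$ stays fixed. Every compact subset of the open slab labeled $l$ thus lies in $A_l(\eta\circ g_m)$ for all large $m$. Almost surely, the alignment at times $0$ and $1$ eventually equals $(\sigma(X_0),\sigma(X_1))$. Dominated convergence gives the first claim.

A fixed ball inside one slab can serve as $A$ for all large $m$. By Lemma 3.2, the functions $T(\eta\circ g_m,\cdot)$ are uniformly bounded on a fixed complex ball around $\psi$. They converge on a non-empty open subset of its real part. By Montel's theorem and the identity theorem they converge locally uniformly on the ball, and so do their derivatives. $\square$

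**Lemma 3.4.** (a) *If the means of $\eta$ are affinely independent, every slab rule with $L$ slabs is reachable.*

(b) *If the means are not collinear, there are labels $i\ne j$ with the following property. For all $u\ne0$ and $s<t$, some reachable rule has first slab $\{u\cdot x<s\}$, labeled $i$, and last slab $\{u\cdot x>t\}$, labeled $j$.*

**Proof.** (a) Choose $L$ affine functions on $\mathbb R$ whose maximum has the prescribed pieces. The vectors $b_l-b_L$, $l<L$, are linearly independent. So $e_0,e_1$ can be chosen to make the functions $z\mapsto b_l\cdot(e_0+ze_1)$ agree with the chosen ones up to a common term.

(b) Choose $e_1$ so that the slopes $b_l\cdot e_1$ are distinct. Let $i$ and $j$ have the smallest and the largest slope. Choose $e_0$ so that the points $(b_l\cdot e_1,b_l\cdot e_0)\in\mathbb R^2$ are not collinear. After changing the sign of $e_0$ if necessary, one of them lies strictly above the line through points $i$ and $j$.

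The function $z\mapsto\max_lb_l\cdot(e_0+ze_1)$ then has at least two break points. Its first piece belongs to $i$ and its last piece to $j$. An increasing affine change of $z$ moves the first and last break points to $s$ and $t$. $\square$

## 4. The alignments determine the model

### 4.1. Separation of models

We use the following form of a classical argument of Teicher [18]:
$$\text{distinct normal densities on }\mathbb R\text{ are linearly independent over the polynomials.}\tag{4.1}$$
Indeed, among the terms with a non-zero coefficient, take those with the largest variance, and among them the one with the largest mean. It dominates all the others at $+\infty$.

For finitely many distinct normal laws on $\mathbb R^D$, call $u$ *separating* if their images under $x\mapsto u\cdot x$ are distinct. The separating vectors form a dense open set. Given $u$, let $\varphi_k$ and $\Phi_k$ be the density and distribution function of $N(m_k,\tau_k)$, where $m_k=u\cdot\mu_k$ and $\tau_k=u^\top\Sigma_ku$.

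A dot will denote the derivative in a direction $\dot\psi\in\mathbb R^d$. The derivative of the marginal density $\sum_k\pi_k\varphi_k(z)$ is
$$\sum_k\left[\dot\pi_k+\pi_k\dot m_k\frac{z-m_k}{\tau_k}+\pi_k\dot\tau_k\frac{(z-m_k)^2-\tau_k}{2\tau_k^2}\right]\varphi_k(z).\tag{4.2}$$
If $u$ is separating, (4.1) shows that this vanishes identically only if all $\dot\pi_k$, $\dot m_k$ and $\dot\tau_k$ are zero.

Call a decoder *admissible* if its means are distinct and, when $L\ge3$, not collinear. Almost every decoder is admissible.

**Lemma 4.1.** *Let $\eta$ be admissible and let $\psi,\psi'\in\Psi$.*

(a) *If $w(\eta\circ g,\psi)=w(\eta\circ g,\psi')$ for all $g\in\mathcal G$, then $\psi\sim\psi'$.*

(b) *If $\partial_\psi w(\eta\circ g,\psi)\dot\psi=0$ for all $g\in\mathcal G$, then $\dot\psi=0$.*

**Proof.** First let $L\ge3$. For the rules in Lemma 3.4(b), the $(i,j)$ transition frequency is
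$$P_\psi(u\cdot X_0<s,\ u\cdot X_1>t)=\sum_{k,l}\gamma_{kl}\Phi_k(s)(1-\Phi_l(t)).$$
By Lemma 3.3, for all $u\ne0$ and $s<t$, this expression is the same for both models in case (a), and has zero derivative in case (b). These identities are analytic in $(s,t)$, so they hold on all of $\mathbb R^2$. Differentiating in $s$ and $t$ gives the same conclusions for
$$\sum_{k,l}\gamma_{kl}\varphi_k(s)\varphi_l(t),\tag{4.3}$$
and hence for its marginal $\sum_k\pi_k\varphi_k$.

In case (a), take $u$ separating for the set of all emission laws of the two models. Stationary probabilities are positive, so (4.1) shows that the models have the same emission laws. Relabel them accordingly. Applying (4.1) to (4.3) in each variable gives $\gamma=\gamma'$, and thus $\mathbb P=\mathbb P'$.

In case (b), (4.2) gives $\dot\pi_k=0$, $u\cdot\dot\mu_k=0$ and $u^\top\dot\Sigma_ku=0$ for every separating $u$. Hence $\dot\mu_k=0$ and $\dot\Sigma_k=0$. Then (4.3) gives $\dot\gamma=0$, so $\dot{\mathbb P}=0$.

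Now let $L=K=2$, and use the rules of Lemma 3.4(a) with a single threshold $t$. Their matrix of transition frequencies is $C^\top\gamma C$, where row $k$ of $C$ is $(\Phi_k(t),1-\Phi_k(t))$. The first row sum of $C^\top\gamma C$ is $\sum_k\pi_k\Phi_k(t)$. As above, this settles the emission parameters and $\pi$ in both cases. Finally, choose $u,t$ with $\Phi_1(t)\ne\Phi_2(t)$. Then $C$ is invertible, which settles $\gamma$. $\square$

When the class moments are used as well, one decoder already identifies every model locally. The proof treats one projection first and the remaining coordinates linearly, as in the moment method of [15].

**Lemma 4.2.** *Let $L=K$ and let $\eta$ have affinely independent means. For every $\psi\in\Psi$, there is $g\in\mathcal G$ such that $\partial_\psi T(\eta\circ g,\psi)$ is injective.*

**Proof.** By Lemmas 3.3 and 3.4(a), it suffices to find a rule $\sigma$ with $K$ slabs for which $\partial_\psi T^\sigma(\psi)$ is injective. Fix a separating $u$. For $j=0,1,2$, let
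$$\mathcal E_j=\Big\{\sum_kq_k\varphi_k:\ q_k\text{ a polynomial of degree at most }j\Big\}.$$
By (4.1), $\dim\mathcal E_j=(j+1)K$. We first find a partition of $\mathbb R$ into intervals $I_1,\dots,I_K$ such that, for each $j$,
$$h\in\mathcal E_j,\quad\int_{I_l}z^ih(z)\,dz=0\ \text{ for all }0\le i\le j,\ l\le K\qquad\Longrightarrow\qquad h=0.\tag{4.4}$$

The $j+1$ conditions $\int_{\mathbb R}z^ih=0$, $i\le j$, are independent, as is seen on the functions $q\varphi_1$. They leave a subspace of dimension $(j+1)(K-1)$. Put
$$W_h(t)=\int_t^\infty(z-t)^jh(z)\,dz.$$
The map $h\mapsto W_h$ is injective and $W_h$ is analytic. The conditions $\int_t^\infty z^ih=0$, $i\le j$, say that $W_h$ and its first $j$ derivatives vanish at $t$.

The Wronskian of $j+1$ linearly independent analytic functions has only isolated zeros. So, on any subspace of dimension at least $j+1$, these $j+1$ conditions are independent for all $t$ outside a discrete set. Choose $K-1$ distinct thresholds in turn, each time avoiding the exceptional sets for $j=0,1,2$. Each choice lowers the dimension by $j+1$, and (4.4) follows.

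Use linear coordinates $x=(z,y)$ with $z=u\cdot x$. In state $k$, the law of $y$ given $z$ is $N(\alpha_k+\beta_kz,\Omega_k)$, and $(m_k,\tau_k,\alpha_k,\beta_k,\Omega_k)$ are smooth coordinates for $(\mu_k,\Sigma_k)$. The class masses and moments in $T^\sigma$ are the integrals over the $I_l$ of
$$z^i\sum_k\pi_k\varphi_k\quad(i\le2),\qquad z^i\sum_k\pi_k(\alpha_k+\beta_kz)\varphi_k\quad(i\le1),$$
$$\sum_k\pi_k\big[\Omega_k+(\alpha_k+\beta_kz)(\alpha_k+\beta_kz)^\top\big]\varphi_k .$$

Suppose that $\partial_\psi T^\sigma(\psi)\dot\psi=0$. Apply (4.4) to these three families in turn, with $j=2,1,0$. The first gives $\dot\pi_k=\dot m_k=\dot\tau_k=0$, by (4.2). The second then gives $\dot\alpha_k=\dot\beta_k=0$, and the third gives $\dot\Omega_k=0$.

The transition frequencies are $C^\top\gamma C$ with $C_{kl}=\int_{I_l}\varphi_k$. This matrix $C$ is invertible by (4.4) with $j=0$, and $\dot C=0$. Hence $\dot\gamma=0$ and $\dot\psi=0$. $\square$

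### 4.2. Finitely many decoders suffice

The next lemma adapts the dimension count of [17, 2]. It requires analyticity only along the orbits.

**Lemma 4.3.** *Let $\Xi\subset\mathbb R^k$ be a Borel set, $k\ge0$, and let $H(\xi,\eta)$ be a vector-valued Borel function on $\Xi\times\mathcal H$. Suppose that, for almost every $\eta$, the map $(\xi,g)\mapsto H(\xi,\eta\circ g)$ is real analytic near $\Xi\times\mathcal G$ and vanishes identically in $g$ for no $\xi\in\Xi$. If $N>k$, then*
$$\mathcal B=\{(\eta_1,\dots,\eta_N):\ \text{some }\xi\in\Xi\text{ satisfies }H(\xi,\eta_r)=0\text{ for all }r\}$$
*is a null set.*

**Proof.** The set $\mathcal B$ and its preimages under continuous maps are projections of Borel sets, so they are Lebesgue measurable.

Fix $\eta_1,\dots,\eta_N$ satisfying the hypothesis, and suppose that $H(\xi,\eta_r\circ g_r)=0$ for all $r$. Since $\mathcal G$ is connected, $g\mapsto H(\xi,\eta_r\circ g)$ vanishes only to finite order at $g_r$. Hence some component has a partial derivative $H_r$ with respect to $g$, possibly of order zero, such that
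$$H_r(\xi,g_r)=0,\qquad\nabla_gH_r(\xi,g_r)\ne0 .$$

There are countably many choices of $(H_1,\dots,H_N)$. For each, the displayed conditions define a submanifold of the $(\xi,g_1,\dots,g_N)$-space of dimension
$$k+N\dim\mathcal G-N<N\dim\mathcal G.$$
Its projection to $\mathcal G^N$ is null. Thus $(\eta_r\circ g_r)_r\notin\mathcal B$ for almost every $(g_r)_r$.

By Fubini's theorem, there is a fixed $(g_r)_r$ such that $(\eta_r\circ g_r)_r\notin\mathcal B$ for almost every $(\eta_r)_r$. Since $\eta\mapsto\eta\circ g$ is an affine bijection of $\mathcal H$, the set $\mathcal B$ is null. $\square$

Taking $k=0$ and using (3.2) and Lemma 4.1(a), we obtain a counterpart of the fixed point property: a wrong parameter is confirmed by almost no decoder.

**Corollary 4.1.** *If $\psi,\psi^*\in\Psi$ and $\psi\not\sim\psi^*$, then $w(\eta,\psi)\ne w(\eta,\psi^*)$ for almost every $\eta$.*

**Definition 4.1.** *With $F$ as in (2.1) or (2.2), the decoders $\eta_1,\dots,\eta_N$* identify *$\psi^*$ if $\partial_\psi F(\psi^*)$ is injective and every $\psi\in\Psi$ with $F(\psi)=F(\psi^*)$ satisfies $\psi\sim\psi^*$.*

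**Theorem 4.1.** *Let $D\ge2$, and let $L\ge3$ or $L=K=2$.*

(i) *Use only the transition frequencies (2.1). Every $\psi^*\in\Psi$ is identified by almost every $(d+1)$-tuple of decoders. Almost every $(2d+1)$-tuple identifies all $\psi^*\in\Psi$ simultaneously.*

(ii) *Let $L=K\le D+1$ and use the full statistics (2.2). Almost every $\psi^*\in\Psi$ is identified by almost every pair of decoders.*

**Proof.** (i) Apply Lemma 4.3, with $k=d$, to the two functions
$$H(\psi,\eta)=w(\eta,\psi)-w(\eta,\psi^*),\quad\psi\not\sim\psi^*,$$
$$H(\dot\psi,\eta)=\partial_\psi w(\eta,\psi^*)\dot\psi,\quad\dot\psi\ne0.$$
Its hypotheses hold by (3.2) and Lemma 4.1. For the simultaneous statement, include $\psi^*$ in the variable $\xi$, so that $k=2d$.

(ii) Since $L\le D+1$, almost every decoder has affinely independent means. Fix $\psi\in\Psi$ and write $J=\partial_\psi T(\eta,\psi)$. Lemma 4.2, and Lemma 4.3 with $k=0$ and $H=\det(J^\top J)$, show that $J$ is injective for almost every $\eta$. By Fubini's theorem, almost every $\eta_1$ is such that $\partial_\psi T(\eta_1,\psi)$ is injective for almost every $\psi$. Fix such an $\eta_1$.

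The matrix $w$ has total sum one and, by stationarity, equal row and column sums. These constraints leave $K(K-1)$ dimensions. The class moments contribute $KD(D+3)/2$ more. Thus $T(\eta_1,\cdot)$ takes values in an affine space of dimension exactly $d$, and so does its analytic extension to a neighborhood of $\Psi^+$.

By Sard's theorem, the critical values form a null subset of this space. The map is a local diffeomorphism at almost every point of $\Psi$, so the preimage of that subset in $\Psi$ is also null. For almost every $\psi^*$, therefore, $T(\eta_1,\psi^*)$ is a regular value. The derivative at $\psi^*$ is then injective, and the set
$$\{\psi\in\Psi:\ T(\eta_1,\psi)=T(\eta_1,\psi^*)\}$$
is discrete, hence countable.

By Corollary 4.1, almost every $\eta_2$ distinguishes $\psi^*$ from all members of this set other than its relabelings. The set of triples $(\eta_1,\psi^*,\eta_2)$ for which identification fails is a projection of a Borel set, so it is measurable. Fubini's theorem completes the proof. $\square$

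### 4.3. Consistency from an arbitrary initial value

**Theorem 4.2.** *Let $D\ge2$, let the data follow $\psi^*\in\Theta$, and consider either of the following settings:*

(i) *$L\ge3$ or $L=K=2$, $N=d+1$, and $F$ is given by (2.1);*

(ii) *$L=K\le D+1$, $N=2$, $F$ is given by (2.2), and $\psi^*$ is outside the null set of Theorem 4.1(ii).*

*If $\eta_1,\dots,\eta_N$ are diffuse, in particular if they are produced by perturbed VT from any initial value, then*
$$\operatorname{dist}(\hat\psi_n,\psi^*)=O_P(n^{-1/2}).$$
*For almost every fixed tuple of decoders, $\hat\psi_n$ is also strongly consistent up to relabeling, and it is asymptotically normal if $\psi^*$ is interior to $\Theta$.*

**Proof.** First fix a tuple $\boldsymbol\eta$ that identifies $\psi^*$. There are $c,C>0$ such that
$$c\operatorname{dist}(\psi,\psi^*)\le|F(\psi)-F(\psi^*)|\le C\operatorname{dist}(\psi,\psi^*),\qquad\psi\in\Theta.\tag{4.5}$$
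Near the relabelings of $\psi^*$, this holds because $F$ is smooth with an injective derivative. Away from them it follows from continuity, identification and compactness. By (2.3),
$$\operatorname{dist}(\hat\psi_n,\psi^*)\le\frac2c\,|\hat F^n-F(\psi^*)|.$$
Lemma 3.1 now gives strong consistency and the rate $n^{-1/2}$.

Suppose that $\psi^*$ is interior, and relabel $\hat\psi_n$ so that it converges to $\psi^*$. With $J=\partial_\psi F(\psi^*)$, the first-order condition for the squared criterion gives
$$\sqrt n(\hat\psi_n-\psi^*)=(J^\top J)^{-1}J^\top\sqrt n\,(\hat F^n-F(\psi^*))+o_P(1).$$
This is asymptotically normal by Lemma 3.1.

Now let the decoders be diffuse. We use a change of measure familiar from adaptive data analysis [7]. The joint law of $(X_{1:n},\eta_1,\dots,\eta_N)$ is at most $\kappa^N$ times the product of the law of $X_{1:n}$ and Lebesgue measure on $\mathcal C^N$. Write $\hat\psi_n^{\boldsymbol\eta}$ for the estimator based on a fixed tuple. For every $t>0$,
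$$\sup_nP\big(\sqrt n\operatorname{dist}(\hat\psi_n,\psi^*)>t\big)\le\kappa^N\int_{\mathcal C^N}\sup_nP\big(\sqrt n\operatorname{dist}(\hat\psi_n^{\boldsymbol\eta},\psi^*)>t\big)\,d\boldsymbol\eta.\tag{4.6}$$
By Theorem 4.1 and the first part of the proof, the integrand tends to zero as $t\to\infty$ for almost every $\boldsymbol\eta$. Dominated convergence finishes the proof. $\square$

Setting (i) allows $L=3$ for every $K$. Thus the transition counts of three-state decoders determine a model with any given number of states, including its state-dependent covariances.

Some restriction on the covariances of the *decoder* is necessary. Suppose that they may differ, and that the first exceeds all the others in the positive definite order. The likelihood ratios of the other states to state $1$ are then bounded. If all transitions into the other states are small enough, the alignment is identically $1$ whatever the data. Such decoders form a non-empty open set.

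## 5. Implementation

It remains to evaluate $T$ and to carry out the minimization. We count operations on real numbers, including comparisons and elementary functions, with $K,L,D$ and $\Theta$ fixed.

**Proposition 5.1.** *Let $\eta$ have affinely independent means. There is a deterministic algorithm which, given $\eta$, $\psi\in\Theta$ and an integer $r\ge2$, uses $O(r^p)$ operations and returns $T(\eta,\psi)$ with error at most $Ce^{-cr}$. The operation count depends only on $K,L,D$, and the constants $C,c>0$ depend only on $\eta$ and $\Theta$.*

**Proof.** *Step 1: a finite window.* Give every vector in $\mathbb R^{L-1}$ an $L$th coordinate equal to zero. The affine map $z(x)=(s_l(x)-s_L(x))_{l<L}$ is onto $\mathbb R^{L-1}$. So there is a matrix $R$ with $z(x+R\alpha)=z(x)+\alpha$. Define
$$M(\delta)_j=\max_i(\delta_i+a_{ij})-\max_i(\delta_i+a_{iL}),$$
and define $M'$ in the same way with $(a_{ij})$ transposed. Both maps are piecewise affine, with values in $Q=[-\omega-1,\omega+1]^{L-1}$. The normalized forward and backward Viterbi recursions are
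$$\alpha_{-r}=0,\quad\alpha_{t+1}=M(\alpha_t+z(X_t)),\qquad\beta_{r+1}=0,\quad\beta_{t-1}=M'(\beta_t+z(X_t)).$$

Let $\upsilon(\delta,\delta')$ be the pair $(i,j)$ that maximizes $\delta_i+a_{ij}+\delta'_j$. At times $0$ and $1$, the best path on $[-r,r+1]$ with free ends passes through
$$\upsilon(\alpha_0+z(X_0),\beta_1+z(X_1)).$$
This equals $(V_0,V_1)$ if $A$ is visited in both $[-r,-1]$ and $[2,r+1]$. Substituting it for $(V_0,V_1)$ changes $T$ by $O(e^{-cr})$, uniformly on $\Theta$.

Given $Y_0=k$ and $Y_1=l$, the variables $\alpha_0,\beta_1,X_0,X_1$ are independent. Let $\lambda_k$ and $\lambda'_l$ be the conditional laws of the first two. The approximation to $T$ is
$$\sum_{k,l}\gamma_{kl}\iint G_{kl}(\alpha,\beta)\,\lambda_k(d\alpha)\lambda'_l(d\beta),\tag{5.1}$$
where, after a shift of the integration variables,
$$G_{kl}(\alpha,\beta)=\iint\chi\big(x-R\alpha,\upsilon(z(x),z(x'))\big)f_k(x-R\alpha)f_l(x'-R\beta)\,dx\,dx'.$$

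The Markov chain $(\alpha_t,Y_t)$ has transition operator
$$Uh(\alpha,k)=\sum_lp_{kl}\int h(M(z(x)),l)\,f_k(x-R\alpha)\,dx.$$
For a function $h$ on $Q$, put $h_k(\alpha,l)=h(\alpha)I\{l=k\}$. Then
$$\int h\,d\lambda_k=\frac1{\pi_k}\sum_l\pi_l\,(U^rh_k)(0,l).\tag{5.2}$$
The same formulas, with $M'$ and the reversed regime, give $\lambda'_l$.

*Step 2: interpolation.* In the formulas for $G_{kl}$ and $U$, the variables $\alpha,\beta$ occur only in polynomials and Gaussian densities. Hence $G_{kl}$ and $Uh(\cdot,k)$ are entire functions. On any fixed compact complex set they are bounded by $C$ and $C\|h\|_\infty$, respectively, uniformly on $\Theta$.

Let $\Pi$ denote Chebyshev interpolation on $Q$, of degree $r$ in each variable. In one variable, this interpolation has operator norm $O(\log r)$. Its error is $O(4^{-r})$ times the supremum of the function on the Bernstein ellipse with parameter $4$, provided that the function is holomorphic there ([19], Theorems 8.2 and 15.2). Treating one variable at a time gives $\|\Pi U-U\|\le C2^{-r}$ for the supremum norm. Since $\|U\|=1$,
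$$\|(\Pi U)^r-U^r\|\le(1+C2^{-r})^r-1=O(r2^{-r}).$$

Replacing $U$ by $\Pi U$ in (5.2) therefore replaces $\lambda_k$ by a signed measure within $O(r2^{-r})$ in total variation. Do the same for $\lambda'_l$, and replace $G_{kl}$ by its interpolant on $Q\times Q$. The value of (5.1) changes by $O(r2^{-r})$.

*Step 3: the matrix entries.* In the Lagrange basis, the resulting expression requires $O(r)$ products of matrices of order at most $K(r+1)^{L-1}$. Each entry is an integral, over $\mathbb R^D$ or $\mathbb R^{2D}$, of a Gaussian density times a piecewise polynomial. The pieces are a bounded number of polyhedra, and the degrees are $O(r)$. The piecewise polynomial either has quadratic growth or is a Lagrange polynomial evaluated in $Q$, in which case it is bounded by a power of $r$.

Restrict each coordinate to $[-r,r]$, and replace the exponential function in the density by its Taylor polynomial of degree $r^3$. The exponent is $O(r^2)$ on this cube, so the two changes cause an error $O(e^{-cr^2})$. This perturbs $\Pi U$ on the polynomial space, and the interpolant of $G_{kl}$, by at most $r^{O(1)}e^{-cr^2}$, which is absorbed in the bounds of Step 2.

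What remains are integrals of polynomials of degree $O(r^3)$ over polytopes of fixed dimension. After triangulation, they are evaluated exactly in $r^{O(1)}$ operations. $\square$

Taking $\eta=\psi$, Proposition 5.1 also evaluates the original VA corrections of [12] for models with positive transitions, a common covariance and affinely independent means.

**Theorem 5.1.** *In either setting of Theorem 4.2, assume that $L\le D+1$. From the decoders and $\hat F^n$, one can compute in $(\log n)^{O(1)}$ operations an estimator $\tilde\psi_n$ such that, for diffuse decoders,*
$$\operatorname{dist}(\tilde\psi_n,\psi^*)=O_P(n^{-1/2}).$$

**Proof.** Let $\tilde F$ be the approximation to $F$ from Proposition 5.1, with $r=\lceil\log^2n\rceil$. Put $\delta_k=2^{-k}\operatorname{diam}\Theta$ and choose any $\psi_0\in\Theta$.

Given $\psi_k$, form a set of $O(\log^dn)$ points of $\Theta$, all within $2\delta_k$ of $\psi_k$, such that every point of $\Theta$ within $\delta_k$ of $\psi_k$ is within $\delta_k/\log n$ of one of them. For large $n$, such a set is obtained by projecting a cubic grid onto each polytope of $\Theta$ and discarding distant points. Let $\psi_{k+1}$ minimize $|\hat F^n-\tilde F|$ on this set. Stop after $\lceil\log_2n\rceil$ steps and call the result $\tilde\psi_n$. The total cost is polylogarithmic in $n$.

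By the argument of (4.6), it suffices to prove the rate for a fixed identifying tuple whose decoders have affinely independent means. For large $n$, we have $\sup_\Theta|\tilde F-F|\le1/n$. Put
$$e_n=|\hat F^n-F(\psi^*)|+1/n=O_P(n^{-1/2}).$$
If $\operatorname{dist}(\psi_k,\psi^*)\le\delta_k$, some candidate lies within $\delta_k/\log n$ of a relabeling of $\psi^*$. The two inequalities in (4.5) then give
$$\operatorname{dist}(\psi_{k+1},\psi^*)\le C_1(e_n+\delta_k/\log n).$$
When $\log n\ge4C_1$ and $\delta_k\ge4C_1e_n$, the right-hand side is at most $\delta_{k+1}$.

Hence $\operatorname{dist}(\psi_k,\psi^*)\le\delta_k$ holds up to and including the first $k$ with $\delta_k<4C_1e_n$. All later moves add up to at most $4\delta_k$. If the algorithm stops before this index, its error is at most $\operatorname{diam}\Theta/n$. In both cases the error is $O(e_n)$. $\square$

In setting (i), the conditions $D\ge2$ and $L\le D+1$ can always be met by appending independent standard normal coordinates to the observations. The enlarged model again has distinct Gaussian emissions, so the theorems apply with the corresponding larger $d$. This device does not apply to setting (ii), because the enlarged models form a null set.

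## 6. Conclusion

For Gaussian HMMs with distinct emissions, the bias of randomly perturbed Viterbi training with pooled covariance can be removed asymptotically, whatever the initial value. A number of alignments that does not grow with the sample size determines the model. When the decoders have at most $D+1$ states, the adjustment costs asymptotically less than a single further alignment.

These results concern the inverted estimator, and they do not assert convergence of the additive VA iteration. The constants depend on the model and on the size of the perturbation, and we have not bounded them. The exponent in the polylogarithmic cost grows with $K$ and $D$, and no claim of asymptotic efficiency is made. We also leave open whether two alignments suffice for every model when $K\le D+1$.

## References

[1] Allahverdyan, A. and Galstyan, A. (2011). Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs. *Adv. Neural Inf. Process. Syst.* **24** 1674–1682.

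[2] Amir, T., Gortler, S.J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *Adv. Neural Inf. Process. Syst.* **36**. arXiv:2306.06529.

[3] Anandkumar, A., Hsu, D. and Kakade, S.M. (2012). A method of moments for mixture models and hidden Markov models. In *Proc. 25th Conference on Learning Theory*.

[4] Bickel, P.J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26** 1614–1635.

[5] Billingsley, P. (1968). *Convergence of Probability Measures*. New York: Wiley.

[6] Caliebe, A. and Rösler, U. (2002). Convergence of the maximum a posteriori path estimator in hidden Markov models. *IEEE Trans. Inform. Theory* **48** 1750–1758.

[7] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *Adv. Neural Inf. Process. Syst.* **28**.

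[8] Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *J. Appl. Econometrics* **8** S85–S118.

[9] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. and Jordan, M.I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

[10] Koloydenko, A., Käärik, M. and Lember, J. (2007). On adjusted Viterbi training. *Acta Appl. Math.* **96** 309–326.

[11] Lember, J. and Koloydenko, A. (2007). Adjusted Viterbi training: A proof of concept. *Probab. Engrg. Inform. Sci.* **21** 451–475. arXiv:math/0406237.

[12] Lember, J. and Koloydenko, A. (2008). The adjusted Viterbi training for hidden Markov models. *Bernoulli* **14** 180–206.

[13] Lember, J. and Koloydenko, A. (2010). A constructive proof of the existence of Viterbi processes. *IEEE Trans. Inform. Theory* **56** 2017–2033.

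[14] Lember, J. and Sova, J. (2021). Regenerativity of Viterbi process for pairwise Markov models. arXiv:2103.11821.

[15] Lindsay, B.G. and Basak, P. (1993). Multivariate normal mixtures: A fast consistent method of moments. *J. Amer. Statist. Assoc.* **88** 468–476.

[16] Shalizi, C.R. (2021). A note on simulation-based inference by matching random features. arXiv:2111.09220.

[17] Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

[18] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

[19] Trefethen, L.N. (2013). *Approximation Theory and Approximation Practice*. Philadelphia: SIAM.

[20] Wieck-Sosa, M. and Shalizi, C.R. (2026). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

[21] Yang, F., Balakrishnan, S. and Wainwright, M.J. (2017). Statistical and computational guarantees for the Baum–Welch algorithm. *J. Mach. Learn. Res.* **18**. arXiv:1512.08269.
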